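# A Short Proof of Identification in Many-to-one Two-sided Matching without Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Sinha, and Sun (2024) show that one stable matching between students and colleges identifies the preferences of both sides. This paper gives a shorter proof. As a function of the supply shifters, the probability of staying unmatched is the joint survival function of a vector of reservation values. The distribution function of that same vector is the object to be identified. This observation replaces both the recursion over colleges and the separate argument for the cutoffs. With large supports, it also recovers the utility functions without a rank condition. One clause of the original theorem, on the nonlinear demand shifter, is false in degenerate cases. I give counterexamples, prove that clause under the condition its original proof needs, and prove the rest as stated.

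## 1 Introduction

A student enrolls at a college only if each accepts the other. Enrollment data therefore mix two decisions, and the researcher cannot see who turned down whom. He, Sinha, and Sun (2024), henceforth HSS, prove that the two decisions can be separated nonparametrically in a single large market. Each student–college pair needs one variable that moves only the student's utility and another that moves only the college's.

Their theorem has two parts. Their Proposition 3.4 identifies the derivatives of the utility functions by the chain rule. Their Proposition 3.6 identifies the admission cutoffs and the joint distribution of the unobservables.

The obstacle in the second part is that a student is unmatched when each college is unacceptable *or* infeasible, whereas a distribution function involves only *and*. HSS first recover the cutoffs by isolating each college. They then convert "or" into "and" one college at a time, through a sequence of auxiliary functions evaluated at infinite indices.

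No such conversion is needed. Let $W_c$ be the lowest value of college $c$'s shifter $w_c$ at which the student and $c$ accept each other, with $W_c=+\infty$ if the student finds $c$ unacceptable. Then

$$
\underbrace{\mathbb P(W_c>w_c\text{ for all }c)}_{\text{observed share of unmatched students}}
\qquad\text{and}\qquad
\underbrace{\mathbb P(W_c\le w_c\text{ for all }c)}_{\text{joint distribution of the unobservables}}
$$

are the survival function and the distribution function of one random vector. The first therefore determines the second, and the cutoffs can be read off as quantiles.

This is the paper's simplification. For the first part, which must hold on small supports, I keep HSS's chain-rule idea and reduce it to two matrix identities. When supports are large and the taste shocks have positive densities, that part can be bypassed too, because the law of $W$ gives the utility functions one college at a time (Proposition 3.8).

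There is one departure from the printed theorem. HSS claim that the derivative of the function $r^c$, through which the demand shifter enters utility, is identified at every interior point. Example 3.9 shows that their hypotheses do not imply this. I prove the claim at every point where their argument is valid. I also show that, in smooth models with a positive joint density and rectangular support, it can fail only when there is a single college and the common covariates do not affect student utility (Proposition 3.10).

**Related Literature.** The closest work besides HSS is Agarwal and Somaini (2022), who identify a similar model under non-nested conditions. They also recover the joint distribution from the share of the outside option, by taking repeated double differences in the two shifters. Their argument has the advantage of being local. (I describe it from memory of their working paper.) Table 1 compares the three arguments.

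**Table 1. Recovering the Joint Distribution with $C$ Colleges**

| | Method | Stages | Terms if written as one formula |
|---|---|---|---|
| HSS | Inclusion–exclusion with limits in both shifters | $C$ | $3^C$ |
| Agarwal and Somaini | Differences in both shifters | $C$ | $4^C$ per box |
| This paper | Read the data as a survival function | 1 | $2^C$; no formula is needed |

Several ingredients are borrowed. Reading a choice probability as the distribution of a threshold is standard in binary choice (Matzkin, 1992; Lewbel, 2000). Barseghyan, Molinari, and Thirkettle (2021) and Allen (2024) absorb limited consideration into utility, with Allen giving unavailable options utility $-\infty$. I apply that device to the opposite side of the market. The chain-rule argument is due to HSS, who build on Matzkin (2019). The derivative ratios in Proposition 3.8 are familiar from additive models with an unknown link (Horowitz, 2001). The symmetry in Proposition 3.10 is classical (McFadden, 1981), and Allen and Rehbeck (2019) and Agarwal and Somaini (2022) use it for identification.

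Section 2 sets out the model, Section 3 states the results, and Section 4 closes. All proofs are in the Appendix. Propositions 3.4, 3.6, and 3.7 carry the numbers of their counterparts in the arXiv version of HSS.

## 2 Model

The model is that of HSS. There are a unit mass of students and a set of colleges $\mathbf C=\{1,\dots,C\}$. College $c$ has capacity $q_c$ and rejects any student it values below a threshold $T_c\in\mathbb R$.

Student $i$ has observed covariates $x_i=(z_i,y_i,w_i)$. The three components have supports $\mathcal Z\subseteq\mathbb R^{d_z}$, $\mathcal Y=\prod_c\mathcal Y_c\subseteq\mathbb R^C$, and $\mathcal W\subseteq\mathbb R^C$. Her unobservables $(\epsilon_i,\eta_i)\in\mathbb R^{2C}$ have an arbitrary joint distribution $F$. She values college $c$ at $u_{ic}$ and the outside option at $u_{i0}=0$. College $c$ values her at $v_{ci}$.

**Assumption 2.1.** *For each $c\in\mathbf C$, $u_{ic}=\tau_{ic}+\epsilon_{ic}$ and $v_{ci}=\iota_{ci}+\eta_{ci}$, with indices*

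$$
\tau_{ic}=u^c(z_i)+r^c(y_{ic}),\qquad \iota_{ci}=v^c(z_i)+w_{ci}. \tag{1}
$$

*The scale is fixed by $Dr^c(\bar y_c)=1$ at a known interior point $\bar y_c$ of $\mathcal Y_c$, where $D$ denotes the derivative.*

**Assumption 2.2.** *The vectors $(\epsilon_i,\eta_i)$ and $x_i$ are independent, and each $w_{ci}$ is continuously distributed given $z_i$.*

### 2.1 Stability and Cutoffs

A matching $\mu$ assigns each student to a college or to $0$ within the capacities. It is *stable* if two requirements hold:

- Every matched student has $u_{i\mu(i)}\ge0$ and $v_{\mu(i)i}\ge T_{\mu(i)}$.
- No student strictly prefers to her match a college that either has a vacancy and values her at $T_c$ or more, or enrolls someone it values less.

The observed matching is assumed to be stable. The cutoff $\delta_c$ equals $\inf\{v_{ci}:\mu(i)=c\}$ if $c$ is full, and $T_c$ otherwise. College $c$ is *feasible* for $i$ if $v_{ci}\ge\delta_c$, and *acceptable* if $u_{ic}\ge0$. The outside option is always feasible.

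Almost every student obtains a best feasible option (cf. Azevedo and Leshno, 2016). Indeed, her own match is feasible, and a strictly better college with $v_{ci}>\delta_c$ would violate stability. The event $v_{ci}=\delta_c$ is null by Assumption 2.2. Ties are broken by a fixed order with the outside option last, which agrees with the convention in HSS's proof. Hence

$$
\mu(i)=0\iff\text{no college is both acceptable and feasible for }i. \tag{2}
$$

### 2.2 Match Probabilities

From now on I drop the subscript $i$ where possible. Vectors stack over colleges, and an inequality between vectors, strict or weak, holds in every coordinate.

Let $\sigma_c(x)=\mathbb P(\mu(i)=c\mid x_i=x)$. A student's best feasible option depends only on $(\tau+\epsilon,\iota+\eta)$. By independence, there are functions $\Lambda_c$ such that

$$
\sigma_c(z,y,w)=\Lambda_c\big(u(z)+r(y),\,v(z)+w\big),\qquad c\in\mathbf C\cup\{0\}. \tag{3}
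$$

Write $\sigma=(\sigma_1,\dots,\sigma_C)'$ and $\Lambda=(\Lambda_1,\dots,\Lambda_C)'$.

As in HSS, the researcher knows the match probabilities on the support of $x_i$ and sees which colleges are full. An object is *identified* if any two models that satisfy the stated hypotheses and generate the same data agree on it.

## 3 Nonparametric Identification

### 3.1 Identifying the Slopes of the Utility Functions

#### 3.1.1 One College

Let $C=d_z=1$. At $y=\bar y$, a change in $y$ moves $\tau$ one for one, and a change in $w$ does the same to $\iota$. Thus

$$
D_z\sigma=D_y\sigma\cdot Du(z)+D_w\sigma\cdot Dv(z).
$$

The two unknowns do not depend on $w$, so two values of $w$ can determine them. Once $Du(z)$ is known and nonzero, $z$ moves $\tau$ at a known rate, against which the effect of $y$ can be measured at other points.

#### 3.1.2 Many Colleges

**Assumption 3.1.** *The functions $u^c$, $r^c$, and $v^c$ are continuously differentiable.*

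Call $x$ *regular* if it is interior to the support of $x_i$ and $\sigma$ is differentiable at $x$. HSS also work at such points. They assume in addition that $F$ is smooth, which is not needed here. The first condition below is their rank condition.

**Condition 3.2.** *For each interior point $z$ of $\mathcal Z$, there are regular points $\widehat x=(z,\bar y,\widehat w)$ and $\widetilde x=(z,\bar y,\widetilde w)$ at which*

$$
\Pi=\begin{pmatrix}D_y\sigma(\widehat x)&D_w\sigma(\widehat x)\\ D_y\sigma(\widetilde x)&D_w\sigma(\widetilde x)\end{pmatrix}
$$

*has rank $2C$.*

The second condition concerns a given college $c$ and value $y_c$.

**Condition 3.3.** *At some regular point $(z,(y_c,\bar y_{-c}),w)$, both $Du^c(z)\ne0$ and $\partial\Lambda/\partial\tau_c\ne0$.*

**Proposition 3.4.** *Let Assumptions 2.1, 2.2, and 3.1 and Condition 3.2 hold. Then (i) $Du$ and $Dv$ are identified on the interior of $\mathcal Z$; and (ii) $Dr^c(y_c)$ is identified whenever Condition 3.3 holds for $c$ and $y_c$.*

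Condition 3.3 says exactly that the coefficient by which HSS divide in their proof is nonzero. It can be checked from the data, by (8) below, and Example 3.9 shows that it cannot simply be dropped. By continuity, it need only hold on a dense set of values $y_c$.

### 3.2 Identifying the Cutoffs and the Law of the Unobservables

The hypotheses for this part are those of HSS.

**Assumption 3.5.** *(i) The functions $u^c+r^c$ and $v^c$ are identified. (ii) Given $z_i$, the support of $(y_i,w_i)$ is $\mathcal Y\times\mathbb R^C$. (iii) Each $r^c$ has range $\mathbb R$. (iv) For each $c$ and a known $\rho_c\in(0,1)$, the quantile $\inf\{t:\mathbb P(\eta_c\le t)\ge\rho_c\}$ is zero.*

Part (i) is obtained by integrating the derivatives in Proposition 3.4, given full support and a location normalization.

With one college, raise $w$ from $-\infty$ to $+\infty$. A student who finds the college acceptable enrolls once $w$ reaches $\delta-v(z)-\eta$, and any other student never enrolls. So $\sigma_0$ is the survival function of an enrollment threshold that may be infinite.

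With many colleges there is one such threshold for each. Fix $(z,y)$, and hence $\tau$, and define the *reservation values*

$$
W_c=\begin{cases}\delta_c-v^c(z)-\eta_c&\text{if }\tau_c+\epsilon_c\ge0,\\ +\infty&\text{otherwise.}\end{cases} \tag{4}
$$

College $c$ is both acceptable and feasible exactly when $W_c\le w_c$, and $W$ does not involve $w$. By (2) and independence,

$$
\mathbb P(W>w)=\sigma_0(z,y,w), \tag{5}
$$

$$
\mathbb P(W\le w)=\mathbb P(\epsilon\ge-\tau,\ \eta-\delta\ge-\iota). \tag{6}
$$

**Proposition 3.6.** *Let Assumptions 2.1, 2.2, and 3.5 hold. Then (i) $\delta$ is identified; (ii) $F$ is identified; and (iii) $T_c$ is identified if $c$ has a vacancy, while its identified set is $(-\infty,\delta_c]$ if $c$ is full.*

To pass from (5) to (6), the proof uses only that a survival function determines a distribution. This step hides no computation. A reader who wants a formula can expand $\prod_c(1-\mathbf 1\{W_c>w_c\})$ and take expectations:

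$$
\mathbb P(W\le w)=\sum_{S\subseteq\mathbf C}(-1)^{|S|}\,\sigma_0(z,y,w^S),
$$

where $w^S$ denotes the limit in which the coordinates of $w$ outside $S$ tend to $-\infty$.

### 3.3 Extensions and Degenerate Cases

**Shared Shifters.** Suppose that $\kappa_1\ge1$ colleges share the same $u^c$, $r^c$, and $y_c$, and that $\kappa_2\ge1$ colleges share the same $v^c$ and $w_c$. List each distinct index and each distinct shifter once.

**Proposition 3.7.** *In this model, Proposition 3.4 holds with the rank in Condition 3.2 replaced by $2C-\kappa_1-\kappa_2+2$. The choice $\widehat w=\widetilde w$ is allowed.*

**No Rank Condition.** Equation (5) gives the law of $W$ before any utility function is known. It can therefore deliver the whole model.

**Proposition 3.8.** *Let Assumptions 2.1, 2.2, 3.1, and 3.5(ii)–(iv) hold with $\mathcal Z=\mathbb R^{d_z}$ and $\mathcal Y=\mathbb R^C$. Normalize $u^c(0)=v^c(0)=r^c(\bar y_c)=0$. Suppose that each $u^c$ is nonconstant and that the distribution function $G_c$ of $-\epsilon_c$ has a positive derivative everywhere. Then $\sigma_0$ alone identifies $u$, $r$, $v$, $\delta$, and $F$.*

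These hypotheses and those of HSS are not nested, so this result complements Propositions 3.4 and 3.6.

**Failure of Condition 3.3.** When the condition fails, HSS infer first that $\partial\sigma/\partial y_c=0$ and then that $Dr^c(y_c)=0$. Case (a) below contradicts the first inference, and case (b) contradicts the second.

**Example 3.9.** Let $C=d_z=1$, and let $z,y,w,\eta$ be independent standard normals, independent of $\epsilon$. Set $v(z)=z$, $\bar y=0$, $T=0$, and $q=3/4$. Only half of the students meet the threshold, so $\delta=0$ and

$$
\sigma=G\big(u(z)+r(y)\big)\,\Phi(z+w).
$$

Here $G$ is the distribution function of $-\epsilon$, and $\Phi$ is the standard normal one. If $r(0)=0$, the values $\widehat w=1-z$ and $\widetilde w=-1-z$ give

$$
\det\Pi=G(u(z))\,G'(u(z))\,\Phi'(1)\,[\Phi(1)-\Phi(-1)],
$$

which is nonzero in both of the following cases.

(a) Let $u\equiv0$, $r(y)=y$, and $\epsilon\sim N(0,1)$. Replace $r$ by $\sinh$ and $\epsilon$ by $\sinh\epsilon$. The scale normalization still holds. Since $y+\epsilon$ and $\sinh y+\sinh\epsilon$ have the same sign, the matching is unchanged.

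(b) Let $u=\tanh$, and let $\epsilon$ have a smooth density that is positive exactly on $(-2,2)$. Take any smooth increasing $r$ with $r(y)=y$ on $[-3,3]$. For $|y|\ge3$, the student's utility has the sign of $y$. All such functions $r$ thus give the same matching.

In both cases every hypothesis of HSS's Proposition 3.4 holds, including smoothness of $F$, but $Dr$ is not identified.

For smooth models with a positive joint density, the situation in case (a) is the only exception.

**Proposition 3.10.** *Add to the hypotheses of Proposition 3.4 that $\Lambda$ is continuously differentiable, that $F$ has a positive continuous density on $\mathbb R^{2C}$, and that $x_i$ has support $\mathcal Z\times\mathcal Y\times\mathcal W$ with nonempty interior. Then each $Dr^c$ is identified on the whole interior of $\mathcal Y_c$, unless $C=1$ and $Du^1$ vanishes on the interior of $\mathcal Z$.*

## 4 Concluding Remarks

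As far as being unmatched is concerned, a college that a student rejects is the same as a college with an infinite admission requirement. Treating it that way makes the observed share of unmatched students a survival function. The argument is then the same for any number of colleges, and it places no restriction on the smoothness or dependence of the unobservables.

## Appendix

**Proof of Proposition 3.4.** Let $A=D_\tau\Lambda$, with columns $A_c$, and let $Dr$ be the diagonal matrix with entries $Dr^c(y_c)$. Differentiating (3) gives $D_w\sigma=D_\iota\Lambda$ and

$$
D_y\sigma=A\,Dr,\qquad D_z\sigma=A\,Du+D_w\sigma\,Dv. \tag{7}
$$

(i) At $y=\bar y$, we have $Dr=I$ and so $A=D_y\sigma$. The second identity at $\widehat x$ and $\widetilde x$ reads

$$
\begin{pmatrix}D_z\sigma(\widehat x)\\ D_z\sigma(\widetilde x)\end{pmatrix}=\Pi\begin{pmatrix}Du(z)\\ Dv(z)\end{pmatrix}.
$$

The columns of $\Pi$ are linearly independent, so this determines $Du(z)$ and $Dv(z)$.

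(ii) At the point in Condition 3.3, $A_d=\partial\sigma/\partial y_d$ for $d\ne c$. By (7) and part (i), the matrix

$$
A_c\,Du^c=D_z\sigma-D_w\sigma\,Dv-\sum_{d\ne c}\frac{\partial\sigma}{\partial y_d}\,Du^d \tag{8}
$$

is known. The row $Du^c$ is known and nonzero, so $A_c$ is known. Since $A_c\ne0$, the identity $\partial\sigma/\partial y_c=A_c\,Dr^c(y_c)$ determines $Dr^c(y_c)$.

It remains to justify differentiating $\Lambda$ without smoothness of $F$. At each point used above, the map $x\mapsto(\tau,\iota)$ has a surjective derivative. Indeed, $w$ moves $\iota$ alone, each $y_d$ at $\bar y_d$ moves $\tau_d$ alone, and in (ii) $z$ moves the remaining index $\tau_c$. The map therefore has a continuously differentiable local right inverse $s$ through that point, and $\Lambda=\sigma\circ s$ inherits differentiability from $\sigma$. ∎

**Proof of Proposition 3.6.** Two probability measures that agree on a family of sets closed under finite intersections agree on the $\sigma$-field it generates (Billingsley, 1995, Theorem 3.3). The orthants $\prod_c(w_c,\infty]$, $w\in\mathbb R^C$, form such a family and generate the Borel sets of $(-\infty,\infty]^C$. So, by Assumption 3.5(ii), equation (5) identifies the law of $W$ at every $(z,y)$.

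The left side of (6) is therefore known. By Assumption 3.5(i)–(iii), the indices $(\tau,\iota)$ are known and range over $\mathbb R^{2C}$. Thus (6) gives the probability that $(\epsilon,\eta-\delta)$ lies in any closed upper orthant, and hence the law of that vector. By Assumption 3.5(iv), the $\rho_c$-quantile of $\eta_c-\delta_c$ is $-\delta_c$. This identifies $\delta$, and then $F$.

If $c$ has a vacancy, $T_c=\delta_c$ by definition. If $c$ is full, $T_c$ enters the definition of stability only through the requirement that $v_{ci}\ge T_c$ for its own students. That requirement is equivalent to $T_c\le\delta_c$. ∎

**Proof of Proposition 3.7.** Equation (3) holds with each distinct index listed once. The proof of Proposition 3.4 does not use the number of indices, and it needs only that the columns of $\Pi$ be linearly independent. There are now $2C-\kappa_1-\kappa_2+2$ columns. ∎

**Proof of Proposition 3.8.** As in the proof of Proposition 3.6, equation (5) identifies the law of $W$ at every $(z,y)$. Because $r^c$ is unbounded above,

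$$
\sup_y\ \mathbb P(W_c\le t)=\mathbb P\big(\eta_c+v^c(z)-\delta_c\ge-t\big),\qquad t\in\mathbb R.
$$

This gives the law of $\eta_c+v^c(z)-\delta_c$, whose $\rho_c$-quantile is $v^c(z)-\delta_c$. Setting $z=0$ identifies $\delta_c$, and $v^c$ follows.

Next, $p(z,y_c)=\mathbb P(W_c<\infty)=G_c(u^c(z)+r^c(y_c))$ is known, and

$$
Dr^c(y_c)\,D_zp=\frac{\partial p}{\partial y_c}\,Du^c(z).
$$

At $y_c=\bar y_c$, we have $Dr^c=1$ and $\partial p/\partial y_c>0$, which gives $Du^c$ everywhere. At a point $z$ with $Du^c(z)\ne0$, we have $D_zp\ne0$ for every $y_c$, which gives $Dr^c$ everywhere. Integration identifies $u^c$ and $r^c$, and Proposition 3.6 identifies $F$. ∎

**Proof of Proposition 3.10.** First, $\partial\Lambda_d/\partial\tau_c<0$ for every option $d\ne c$, including $d=0$. To see this, raise $\tau_c$ by $h\in(0,1)$. No student moves to $d$. Option $d$ loses every student whose feasible options are exactly $\{0,c,d\}$ and who had $0\le u_{id}\le1$ and $0<u_{id}-u_{ic}<h$. Within a fixed large ball of unobservables, these students occupy a volume of at least a positive constant times $h$. The density is bounded away from zero on that ball, which proves the inequality.

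If $C=1$, then $\partial\Lambda_1/\partial\tau_1=-\partial\Lambda_0/\partial\tau_1>0$. Condition 3.3 thus holds at every interior $y_1$ once $Du^1(z)\ne0$ at some interior $z$, and Proposition 3.4 applies.

If $C\ge2$, fix $\iota$, let $L$ be the random set of feasible options, and put $\tau_0=\epsilon_0=0$. The function

$$
V(\tau)=\mathbb E\Big[\max_{d\in L}(\tau_d+\epsilon_d)-\max_{d\in L}\epsilon_d\Big]
$$

is finite because the integrand is bounded. For any $a\in\mathbb R^C$, optimality of the choices at $\tau$ and at $\tau+a$ gives

$$
a\cdot\Lambda(\tau,\iota)\le V(\tau+a)-V(\tau)\le a\cdot\Lambda(\tau+a,\iota).
$$

By continuity, $\Lambda(\cdot,\iota)$ is the gradient of $V$. Since $\Lambda$ is continuously differentiable, $A$ is symmetric. Take a college $d\ne c$ and an interior point $(z,(y_c,\bar y_{-c}),w)$. By (7),

$$
\frac{\partial\sigma_d/\partial y_c}{\partial\sigma_c/\partial y_d}=\frac{A_{dc}\,Dr^c(y_c)}{A_{cd}}=Dr^c(y_c),
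$$

where the denominator is nonzero by the first paragraph. ∎
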